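# REGULARIZATION AND STRONG DUALITY IN CONIC CONVEX PROGRAMMING BY A NEAREST POINT ARGUMENT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper gives a short proof of the regularization theorem of Luo, Sturm and Zhang, including perfect duality for the regularized program. The underlying convex cone is finite dimensional and need not be closed, pointed or solid. The regularized cone is always taken to be closed. A single nearest point problem supplies the optimal solution, the infeasibility certificate and the interior dual solution. Neither a theorem of the alternative nor duality under the Slater condition is assumed. The subvalue duality theorem and the Slater duality theorem follow as consequences.

**KEY WORDS:** Conic convex programming, duality, regularization, conic expansion.

**AMS subject classification:** 90C25, 90C46.

## 1 Introduction

Let $\mathcal K\subseteq\Re^n$ be a convex cone, let $\mathcal A\subseteq\Re^n$ be a linear subspace, and let $b\in\mathcal A^\perp$ and $c\in\mathcal A$. These data define the conic convex program $\mathrm{CP}(b,c,\mathcal A,\mathcal K)$,

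$$\inf\{c^{\mathrm T}x\mid x\in(b+\mathcal A)\cap\mathcal K\},\tag{P}$$

and its dual $\mathrm{CP}(c,b,\mathcal A^\perp,\mathcal K^*)$,

$$\inf\{b^{\mathrm T}s\mid s\in(c+\mathcal A^\perp)\cap\mathcal K^*\}.\tag{D}$$

Without a constraint qualification, (P) may fail to certify the optimal value or the infeasibility of (D). Duffin [3] obtained certificates in the form of infinite sequences, and Borwein and Wolkowicz [1, 2] obtained finite ones by facial reduction. Luo, Sturm and Zhang [8] showed that it suffices to enlarge $\mathcal K$ finitely many times, a procedure now called conic expansion. Our main object is this regularization theorem, which consists of Theorem 8 and Corollary 7 of [8].

The proof in [8] passes through a characterization of strong feasibility, a Farkas-type lemma, subvalue duality and Slater duality. Waki and Muramatsu [14] related conic expansion to facial reduction. The shortest treatments of the latter that we know are those of Pataki [11] and Liu and Pataki [6] for closed cones, and those of Lourenço and Pataki [7] and Pataki [12] for semidefinite programs. Each first reaches the minimal face, by a theorem of the alternative or by auxiliary programs, and then quotes the Slater duality theorem. The recent exact dual of Hu [4] rests on the same two steps.

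We dispense with both steps. After expansion, the sum of the cone and a certain subspace contains a nearest point to every vector $z$. For three choices of $z$, the residual is seen to vanish, and these three choices give the theorem. The proof uses only linear algebra and compactness, and it involves no faces or auxiliary conic programs. The individual devices are classical and are credited where they occur. Our contribution is the direct route through them.

Section 2 fixes the terminology. Section 3 contains the two lemmas, and Section 4 proves the regularization theorem. Section 5, which is not needed for that proof, deduces the strong duality theorems of [8] (Theorems 6 and 7 there). Section 6 concludes.

**Notation.** We write $\operatorname{cl}$, $\operatorname{rel}$ and $\operatorname{span}$ for closure, relative interior and linear hull, and $\oplus$ for the Minkowski sum. Norms and distances are Euclidean. Since all norms on $\Re^n$ are equivalent, no statement depends on this choice. The infimum of the empty set is $\infty$.

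## 2 Terminology and preliminaries

Convex cones contain the origin. For a convex cone $\mathcal C$, we put

$$\mathcal C^*:=\{s\mid s^{\mathrm T}x\ge0\text{ for all }x\in\mathcal C\},\qquad \operatorname{sub}\mathcal C:=\mathcal C\cap-\mathcal C.$$

The optimal values of (P) and (D) are $p^*$ and $d^*$, and the feasible set of (D) is $\mathcal F_D$. Program (P) is *strongly feasible* if $b+\mathcal A$ meets $\operatorname{rel}\mathcal K$, and *strongly infeasible* if $\operatorname{dist}(b+\mathcal A,\mathcal K)>0$. It is *solvable* if its infimum is attained. The prefix *dual* refers to the same properties of (D).

Expanding the inner product gives

$$x^{\mathrm T}s=c^{\mathrm T}x+b^{\mathrm T}s\qquad\text{for }x\in b+\mathcal A,\ s\in c+\mathcal A^\perp.\tag{1}$$

Suppose that $v$ is a point of a convex cone $\mathcal C$ nearest to $z$, and let $w:=v-z$. Then

$$w\in\mathcal C^*,\qquad z^{\mathrm T}w=-\|w\|^2.\tag{2}$$

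Indeed, for $u\in\mathcal C$ the function $\|w+tu\|^2$ is minimal on $t\ge0$ at $t=0$, so $w^{\mathrm T}u\ge0$. Likewise, $\|w+tv\|^2$ is minimal on $t>-1$ at $t=0$, so $w^{\mathrm T}v=0$. Relation (2) is the computation behind Moreau's decomposition [9].

We now define the regularization. Let

$$\mathcal L:=\mathcal A\cap\operatorname{Ker}c^{\mathrm T},\qquad m:=\dim\mathcal L,$$

and

$$\mathcal K_0:=\operatorname{cl}\mathcal K,\qquad \mathcal K_{i+1}:=\operatorname{cl}\bigl(\mathcal K_i\oplus\operatorname{span}(\mathcal L\cap\mathcal K_i)\bigr),\qquad \mathcal K':=\mathcal K_m .$$

The *regularized program* is $\mathrm{CP}(b,c,\mathcal A,\mathcal K')$.

**Remark 1** The closed convex cone $\mathcal K'$ is the cone $\Gamma^\infty_{\mathcal L}\mathcal K$ of [8], with one exception. For $m=0$, the definition in [8], read literally, returns $\mathcal K$ rather than $\operatorname{cl}\mathcal K$. This does not affect the dual cone, but the closure is necessary for attainment. To see this, take $\mathcal K=\{x\in\Re^2\mid x_2>0\}\cup\{0\}$, $b=(1,0)$, $c=(0,1)$ and $\mathcal A=\operatorname{span}\{c\}$. Then $m=0$ and $d^*=0$, while (P) is not solvable.

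## 3 A Farkas-type lemma

We need two properties of the expanded cone. They correspond to Lemmas 9–11 of [8], from which the dimension count below is taken.

**Lemma 1** *The set $\mathcal L\cap\mathcal K'$ is a linear subspace, and $\mathcal K\subseteq\mathcal K'\subseteq\operatorname{cl}(\mathcal K\oplus\mathcal L)$.*

**Proof:** The set $\operatorname{cl}(\mathcal K\oplus\mathcal L)$ is closed and invariant under translation by $\mathcal L$. By induction it contains every $\mathcal K_i$, which gives the inclusions.

If $\mathcal L\cap\mathcal K_i$ is a subspace, then $\mathcal K_j=\mathcal K_i$ for all $j\ge i$. If it is not, then

$$\operatorname{sub}(\mathcal L\cap\mathcal K_i)\subsetneq\operatorname{span}(\mathcal L\cap\mathcal K_i)\subseteq\operatorname{sub}(\mathcal L\cap\mathcal K_{i+1}).$$

Since $\dim\mathcal L=m$, the second case cannot occur for all of $i=0,\dots,m$. $\square$

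The next lemma provides all the certificates.

**Lemma 2** *A vector $z$ belongs to $\mathcal K'\oplus\mathcal L$ in each of the following cases:*

(i) *$\mathcal F_D=\emptyset$ and $z=-c$;*

(ii) *$\inf\{z^{\mathrm T}s\mid s\in\mathcal F_D\}=0$.*

**Proof:** Let $\mathcal L_0$ be a complement of the subspace $\mathcal L\cap\mathcal K'$ in $\mathcal L$. Then $\mathcal K'\oplus\mathcal L=\mathcal K'\oplus\mathcal L_0$ and $\mathcal K'\cap\mathcal L_0=\{0\}$. On the closed cone $\mathcal K'\times\mathcal L_0$, the map $(x,l)\mapsto x+l$ therefore vanishes only at the origin. By compactness of the unit sphere, $\|x+l\|\ge\delta(\|x\|+\|l\|)$ on this cone for some $\delta>0$. Hence $\|x+l-z\|$ attains its minimum there.

Let $w=x+l-z$ be the residual at a minimizer. We must show that $w=0$. By (2),

$$w\in\mathcal K^*\cap\mathcal L^\perp,\qquad z^{\mathrm T}w=-\|w\|^2 .$$

As $\mathcal L^\perp=\mathcal A^\perp\oplus\operatorname{span}\{c\}$, we have $w\in\tau c+\mathcal A^\perp$ for some $\tau\in\Re$.

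In case (i), $\tau\|c\|^2=c^{\mathrm T}w=\|w\|^2$. Thus $w\neq0$ would give $\tau>0$ and $w/\tau\in\mathcal F_D$, which is impossible.

In case (ii), fix $\lambda>|\tau|$. For every $s\in\mathcal F_D$, the vector $(w+\lambda s)/(\tau+\lambda)$ also lies in $\mathcal F_D$, so

$$0\le z^{\mathrm T}(w+\lambda s)=-\|w\|^2+\lambda z^{\mathrm T}s .$$

Taking the infimum over $s$ gives $w=0$. $\square$

The first paragraph of this proof is the classical closedness argument for linear images of cones [13, Theorem 9.1]. Closedness followed by projection is a standard route to Farkas' lemma; see Kager [5] for the polyhedral case. Adding a feasible point to control the sign of a multiplier is also a familiar device. Related descriptions of the closure of a linear image appear in Liu and Pataki [6], through facial reduction sequences, and in Naldi and Sinn [10], through tangent cones.

**Example 1** The nearest point need not exist before expansion. As in [8, Example 3], let $\mathcal K=\{x\in\Re^3\mid x_1,x_2\ge0,\ 2x_1x_2\ge x_3^2\}$, $c=0$ and $\mathcal A=\mathcal L=\{0\}\times\Re\times\{0\}$. The vector $z=(0,0,1)$ lies in the closure of $\mathcal K\oplus\mathcal L$ but not in that set. It does lie in $\mathcal K'=\{x\mid x_1\ge0\}$.

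## 4 Regularization

Parts (a)–(c) below are Theorem 8 of [8], and part (d) is Corollary 7 of [8].

**Theorem 1 (Regularization)** *Let $\mathcal K\subseteq\Re^n$ be any convex cone, and let $\mathcal K'$ be the closed cone defined in Section 2.*

(a) *$\mathcal F_D=(c+\mathcal A^\perp)\cap(\mathcal K')^*$.*

(b) *The regularized program is dual strongly feasible if and only if $\mathcal F_D\ne\emptyset$.*

(c) *The regularized program is dual strongly infeasible if and only if $\mathcal F_D=\emptyset$.*

(d) *If $d^*$ is finite, the regularized primal is solvable with value $-d^*$. If $d^*=-\infty$, it is infeasible. If $d^*=\infty$, some $x\in\mathcal A\cap\mathcal K'$ has $c^{\mathrm T}x<0$, so the regularized primal is infeasible or unbounded.*

**Proof:** Every $s\in\mathcal F_D$ is nonnegative on $\mathcal K$ and vanishes on $\mathcal L$. By Lemma 1, it is nonnegative on $\mathcal K'$. Since also $(\mathcal K')^*\subseteq\mathcal K^*$, we obtain (a), and with it the "only if" parts of (b) and (c). By (a) and (1), every $x\in(b+\mathcal A)\cap\mathcal K'$ satisfies $c^{\mathrm T}x\ge-d^*$. This settles the case $d^*=-\infty$ of (d). Three applications of Lemma 2 remain.

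*Optimal solution.* Let $d^*$ be finite, and choose $z\in b+\mathcal A$ with $c^{\mathrm T}z=-d^*$. This is possible even if $c=0$, because then $\mathcal F_D$ is a cone and $d^*=0$. By (1), $\inf_{s\in\mathcal F_D}z^{\mathrm T}s=0$. Lemma 2(ii) gives $x\in\mathcal K'\cap(z+\mathcal L)$. Then $x\in b+\mathcal A$ and $c^{\mathrm T}x=-d^*$, so $x$ is optimal.

*Infeasibility certificate.* Let $\mathcal F_D=\emptyset$, that is, $d^*=\infty$. Then $c\ne0$, and Lemma 2(i) gives $x\in\mathcal K'\cap(-c+\mathcal L)$. Thus $x\in\mathcal A$ and $c^{\mathrm T}x=-\|c\|^2<0$, which completes (d). For $u\in(\mathcal K')^*$ and $s\in c+\mathcal A^\perp$, we have

$$\|x\|\,\|u-s\|\ge x^{\mathrm T}(u-s)\ge\|c\|^2,$$

which proves (c).

*Interior dual solution.* Let $\mathcal F_D\ne\emptyset$. Choose a nonempty finite subset of $\mathcal F_D$ that spans $\operatorname{span}\mathcal F_D$, and let $\bar s\in\mathcal F_D$ be its average. Suppose that $x\in\mathcal K'$ and $\bar s^{\mathrm T}x=0$. By (a), $x$ is orthogonal to each chosen point, and hence to $\mathcal F_D$. Lemma 2(ii) gives $-x=x'+l$ with $x'\in\mathcal K'$ and $l\in\mathcal L$. Now $-l=x+x'$ lies in the subspace $\mathcal L\cap\mathcal K'$. So $l\in\mathcal K'$, and therefore $-x\in\mathcal K'$.

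Put $\mathcal M:=\operatorname{sub}\mathcal K'$. We have just shown that $\bar s$ is positive on $\mathcal K'\setminus\mathcal M$. In particular, it is positive on the compact set of unit vectors in $\mathcal K'\cap\mathcal M^\perp$, and so is every $s\in\mathcal M^\perp$ close to $\bar s$. Because $\mathcal K'=\mathcal M\oplus(\mathcal K'\cap\mathcal M^\perp)$, all such $s$ lie in $(\mathcal K')^*$. Since $(\mathcal K')^*\subseteq\mathcal M^\perp$, it follows that $\bar s\in\operatorname{rel}(\mathcal K')^*$. This proves (b). $\square$

The last paragraph is the usual description of the relative interior of a dual cone by strict positivity; compare [8, Theorem 2].

## 5 Strong duality

In [8], the two theorems of this section are steps toward Theorem 1. Here they follow from it. The *subvalue* of (P) is

$$p^-:=\lim_{\epsilon\downarrow0}\ \inf\{c^{\mathrm T}x\mid x\in\mathcal K,\ \operatorname{dist}(x,b+\mathcal A)<\epsilon\}.$$

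**Theorem 2 (Subvalue duality)** *If (D) is infeasible and (P) is strongly infeasible, then $p^-=d^*=\infty$. In all other cases, $p^-=-d^*$.*

**Proof:** The first statement holds by definition. Let $s\in\mathcal F_D$, and let $x\in\mathcal K$ be such that $x-r\in b+\mathcal A$ with $\|r\|<\epsilon$. By (1),

$$0\le s^{\mathrm T}x=c^{\mathrm T}x+b^{\mathrm T}s+(s-c)^{\mathrm T}r .$$

Letting $\epsilon\downarrow0$ shows that $p^-\ge-d^*$. This settles the case $d^*=-\infty$.

By Lemma 1, each $x\in\mathcal K'$ is a limit of points of $\mathcal K\oplus\mathcal L$. Hence there are $x^{(j)}\in\mathcal K$ with

$$\operatorname{dist}(x^{(j)},x+\mathcal A)\to0,\qquad c^{\mathrm T}x^{(j)}\to c^{\mathrm T}x.\tag{3}$$

If $d^*$ is finite, applying (3) to the optimal solution in Theorem 1(d) gives $p^-\le-d^*$.

Finally, let $d^*=\infty$ and $\operatorname{dist}(b+\mathcal A,\mathcal K)=0$. Given $\epsilon>0$, choose $y\in\mathcal K$ with $\operatorname{dist}(y,b+\mathcal A)<\epsilon$. By Theorem 1(d), we can apply (3) to a vector $x\in\mathcal A\cap\mathcal K'$ with $c^{\mathrm T}x$ as negative as we wish. For large $j$, the point $y+x^{(j)}\in\mathcal K$ is at distance less than $\epsilon$ from $b+\mathcal A$, and its objective value tends to $c^{\mathrm T}y+c^{\mathrm T}x$. Thus $p^-=-\infty$. $\square$

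Theorem 2 goes back to Duffin [3]. For the next result, we use the line segment principle [13, Theorem 6.1]: if $\mathcal C$ is convex, $y\in\operatorname{rel}\mathcal C$ and $x\in\operatorname{cl}\mathcal C$, then $(1-t)y+tx\in\operatorname{rel}\mathcal C$ for $0\le t<1$.

**Theorem 3 (Slater duality)** *If (P) is strongly feasible, then $p^*=p^-=-d^*$. If moreover $p^*>-\infty$, then (D) is solvable, and its optimal solutions orthogonal to $\mathcal U:=\operatorname{sub}(\mathcal A^\perp\cap\mathcal K^*)$ form a bounded set.*

**Proof:** Take $y\in(b+\mathcal A)\cap\operatorname{rel}\mathcal K$, and put $\mathcal N:=\mathcal A^\perp\cap\operatorname{Ker}b^{\mathrm T}\cap\mathcal K^*$. Let $w\in\mathcal N$, so that $w^{\mathrm T}y=0$. For $x\in\mathcal K$, we have $y-\epsilon x\in\mathcal K$ for small $\epsilon>0$, whence $w^{\mathrm T}x\le0$. Thus $-w\in\mathcal K^*$, and $\mathcal N$ is a subspace. Consequently, regularization leaves the program $\mathrm{CP}(c,b,\mathcal A^\perp,\mathcal K^*)$ unchanged.

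The dual of that program minimizes $c^{\mathrm T}x$ over $(b+\mathcal A)\cap\mathcal K^{**}$. Applying (2) with $\mathcal C=\operatorname{cl}\mathcal K$ and $z\in\mathcal K^{**}$ forces $w=0$, so $\mathcal K^{**}=\operatorname{cl}\mathcal K$. By the line segment principle, this dual therefore has value $p^*<\infty$. Theorem 1(d) now gives $d^*=-p^*$, with attainment if $p^*$ is finite. Theorem 2 gives $p^-=-d^*$.

Suppose that $s^{(j)}\in\mathcal U^\perp$ are optimal for (D) and $\|s^{(j)}\|\to\infty$. Any cluster point of $s^{(j)}/\|s^{(j)}\|$ is then a unit vector in $\mathcal N\cap\mathcal U^\perp$. This is impossible, because the subspace $\mathcal N$ is contained in $\mathcal U$. $\square$

For general convex cones, [8] attributes Theorem 3 to Borwein and Wolkowicz [1].

## 6 Conclusion

The regularization theorem follows from a dimension count and one nearest point lemma. Expansion makes the nearest point exist, and the definition of the dual feasible set makes the residual vanish. The Slater theorem is then a special case in which no expansion takes place.

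The argument is finite dimensional. It does not give an algorithm for computing $\mathcal K'$. We have not revisited the semidefinite representation of $\mathcal K'$ or the bounds for inexact solutions in Sections 8 and 9 of [8].
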